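# The Price of Collusion among Evil Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification when each of $k$ teachers labels $n$ random instances, good teachers have bounded noise, and a minority of evil teachers label arbitrarily. We ask whether evil teachers gain anything by talking to each other. For every class of VC dimension $d$, we show that if they may coordinate through a $b$-bit message, then the optimal error is, up to logarithmic factors,

$$\frac1n\left[\Big(\frac dk\Big)^{1/s}+\Big(\frac{1+\min\{b,d\}}{k}\Big)^{1/r}\right]$$

for $k\gtrsim d$ and $n\ge r$. Here $s\le r$ are explicit integers determined by the noise level and the fraction of evil teachers. Collusion can nearly square the number of teachers needed. In contrast, letting the colluders see the good teachers' data costs at most logarithmic factors. A single algorithm attains these rates without knowing $b$.

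## 1. Introduction

Labels are often bought from a large crowd, in which each person contributes a few examples. Honest workers make mistakes, and some workers are not honest. Dekel and Shamir (2009) model this situation by splitting random instances among good and evil teachers, with no repeated labeling and no prior information about any teacher. Their evil teachers choose labels but not instances. They may collude, but they must not know the good teachers' examples. Dekel and Shamir name two ways of meeting this requirement: keeping the good examples secret, or isolating all teachers from one another. Their analysis applies equally to both.

In practice these are different precautions. A crowdsourcing platform can easily hide one worker's task from other workers. It is much harder to stop a single attacker from opening many accounts and reading all of their tasks before answering. One might expect this reading to be useless, since the attacker may already know the distribution and the target, and the tasks are merely independent samples. We show that it can change the learning rate polynomially.

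Three lines of work are closely related. In learning from untrusted batches (Qiao & Valiant, 2018; Jain & Orlitsky, 2020; Konstantinov et al., 2020), the adversary also replaces instances, and for a fixed batch size the error does not vanish as sources are added. PAC learning from crowds (Awasthi et al., 2017; Zeng & Shen, 2023) does achieve vanishing error, but uses repeated labeling. The third line compares adaptive and oblivious adversaries. They are equivalent up to polynomial factors in the sample size and the description length of an example (Blanc et al., 2022; Blanc & Valiant, 2025). Gaps are known for mean testing (Canonne et al., 2023), support size estimation (Blanc & Valiant, 2025) and distribution learning (Lechner et al., 2025). In those results the stronger adversary inspects the clean sample. Canonne et al. considered such gaps unlikely among the standard noise models for classification.

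In this paper, we determine the minimax error in the evil teachers model under bounded noise, up to logarithmic factors, for every VC class and every amount of collusion. The error vanishes with a fixed batch size once that size reaches a sharp threshold. The rate has two integer exponents, and collusion determines which of them applies to the VC dimension. This gives a nearly quadratic gap for classification between two adversaries, neither of which sees a good teacher's example. Our results are statistical, and our algorithm is not computationally efficient.

## 2. Setting and Notation

Fix $p\in(\frac12,1]$ and $\eta\in(0,\frac12)$. The letters $c,C$ denote positive constants that depend only on $p$ and $\eta$ and may change between occurrences. Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension $d\ge2$, satisfying the usual measurability conditions. Linear classifiers through the origin of $\mathbb R^d$ are an example.

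The unknown distribution $\mathcal D$ has bounded noise (Massart & Nédélec, 2006): some $f\in\mathcal H$ satisfies $\Pr(y=f(x)\mid x)\ge p$ for all $x$. Write $\mathrm{dist}(g,h)=\Pr(g(x)\ne h(x))$, and call $\mathrm{dist}(g,f)$ the *error* of $g$. The excess risk of $g$ lies between $2p-1$ times its error and its error, so our rates apply to excess risk as well.

Each of $k$ teachers receives a *batch* of $n$ i.i.d. instances. A set $T^e$ of at most $\eta k$ teachers, fixed before the instances are drawn, is evil. Good teachers draw their labels independently from $\mathcal D(y\mid x)$. The learner sees the labeled batches and has private randomness.

The evil teachers know $\mathcal D$, $T^e$ and the learning algorithm, and they share random bits. A *ringleader* reads all of their batches and broadcasts a message in $\{0,1\}^b$. Each evil teacher's labels are a function of its own batch, the message and the shared random bits. Thus $b=0$ describes *isolated* teachers, and $b=\infty$ describes unrestricted collusion. We call the ringleader *informed* if it also reads the good teachers' instances and labels.

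Let $\mathrm{maj}_j$ be the probability that the majority of $j$ independent votes is correct, when each vote is correct with probability $p$ and ties are broken by a fair coin. Define

$$s=\min\{j\ge1:(1-\eta)p^j>2^{-j}\},\qquad r=\min\{j\ge1:(1-\eta)\,\mathrm{maj}_j>\tfrac12\}.\tag{1}$$

We assume that neither comparison in Eq. (1) is an equality for any $j$. For each $p$, this excludes countably many values of $\eta$.

Since $\mathrm{maj}_{2i}=\mathrm{maj}_{2i-1}$, the integer $r$ is odd. If $(1-\eta)p>\frac12$, then $r=s=1$. Otherwise, the evil teachers can outvote the good ones in the pooled data, and $2\le s<r$. To see this, let $P_\pm$ be the laws of $j$ votes when the truth is $\pm1$. Then

$$\sum_y\max\{P_+(y),P_-(y)\}=2\,\mathrm{maj}_j.\tag{2}$$

Each additional vote multiplies the left side by at most $2p$, and $\mathrm{maj}_2=p$. Hence $2\,\mathrm{maj}_r\le(2p)^{r-1}$, which gives $s\le r-1$.

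Finally, let $L=\ln(nk)$ and $B=\min\{b,d\}$. For a batch $\mathbf x$ and $I\subseteq[n]$, we write $h(\mathbf x_I)$ for the pattern $(h(x_i))_{i\in I}$.

## 3. Facing Isolated Teachers

The integers in Eq. (1) correspond to two ways of using a random teacher. With $r$ labels on which two classifiers disagree, we can *compare* them. Choosing among about $2^d$ classifiers by comparisons leads to error $(d/k)^{1/r}/n$. With only $s$ labels we can do something weaker. The true pattern is reported with probability above $2^{-s}$, so we can *rule out* the least likely pattern. Our plan is to use this cheaper operation to obtain a short list, and to make the final comparisons within the list.

Fix $\eta'>\eta$ such that $(1-\eta')\,\mathrm{maj}_r>\frac12$ and $\Delta:=(1-\eta')p^s-2^{-s}>0$. The algorithm puts the teachers in random order and uses the first seven groups of $m=\lfloor(1-\eta/\eta')k/7\rfloor$ teachers.

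Comparisons take the form of a tournament, as in density estimation (Devroye & Lugosi, 2001). In a *duel* between $g$ and $g'$, a teacher votes if at least $r$ of its instances satisfy $g(x)\ne g'(x)$. It votes for the classifier that agrees with most of its labels on the first $r$ such instances. Given a finite set $G$ and a group of teachers, $\mathrm{loss}(g)$ is the largest total number of votes in a duel between $g$ and a member of $G$ in which $g$ receives at most half of the votes. Put

$$\pi(u)=\Pr(\mathrm{Bin}(n,u)\ge r),\qquad V(u)=m\pi(u)/2.$$

**Step 1: discretize.** Let $G_0\subseteq\mathcal H$ contain one representative of each labeling that $\mathcal H$ induces on the instances of group 1. By Sauer's lemma, $\ln|G_0|\le dL$.

**Step 2: compare coarsely.** Let $\epsilon_0=(C_0/n)(dL/k)^{1/r}$ for a large constant $C_0$. Compute losses in $G_0$ using group 2, and let $G_1=\{h\in G_0:\mathrm{loss}(h)<V(\epsilon_0)\}$. Fix $g_0\in G_1$. If $G_1$ is empty, stop and output any member of $\mathcal H$.

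**Step 3: learn to rule out patterns.** Start with uniform weights $W_1$ on $G_0$, and process the labeled batches $(\mathbf x,\mathbf y)$ of group 3 in order. Call $h$ *awake* on $\mathbf x$ if it differs from $g_0$ in at most $s+1$ positions. For $|I|=s$, let $W_t(I,\tau)$ be the total weight of the awake $h$ with $h(\mathbf x_I)=\tau$. Set

$$u_I(h)=\frac{\min_{\tau\in\{\pm1\}^I}W_t(I,\tau)}{W_t(I,h(\mathbf x_I))}$$

if $h$ is awake, and $u_I(h)=0$ otherwise. The update is

$$W_{t+1}(h)=W_t(h)\big(1+\theta Z_t(h)\big),\qquad Z_t(h)=\sum_{|I|=s}u_I(h)\Big(\mathbf 1[h(\mathbf x_I)=\mathbf y_I]-2^{-s}\Big),\tag{3}$$

where $\theta=\Delta/(4K)$ and $K=2(s+1)(4s(s+1))^s$.

For each $t\le m$ and each batch of group 4, define an *eliminator* $\Phi:\mathcal X^s\to\{\pm1\}^s$. It replaces the first $s$ instances of that batch by its arguments, and returns a pattern $\tau$ that minimizes $W_t([s],\tau)$ on the resulting batch.

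**Step 4: form a list.** For $\mathbf z\in\mathcal X^s$, let $\mathbf z^{j\leftarrow x}$ be $\mathbf z$ with its $j$-th entry replaced by $x$. For each eliminator $\Phi$, let $\Psi(\Phi)$ consist of the functions

$$\psi(x)=-\Phi_j(\mathbf z^{j\leftarrow x})\cdot\mathbf 1\big[\Phi_i(\mathbf z^{j\leftarrow x})=\tau_i\text{ for all }i<j\big],\tag{4}$$

where $j\in[s]$, $\tau\in\{\pm1\}^s$, and the entries of $\mathbf z$ are instances of group 5. Let $R=\lceil2\cdot16^sL\rceil+1$. The list $G_2$ contains $\mathrm{sign}(\psi_1+\dots+\psi_R)$ for every $\Phi$ and all $\psi_1,\dots,\psi_R\in\Psi(\Phi)$. Regardless of $d$,

$$\ln|G_2|\le2\ln m+R\ln\big(s2^s(nm)^s\big)\le CL^2.$$

**Step 5: compare finely.** Let $\hat g$ minimize the loss in $G_2$, computed using group 6. Output the member of $G_1$ that disagrees with $\hat g$ on the fewest instances of group 7.

## 4. Theoretical Analysis

The algorithm does not depend on $b$, and its output belongs to $\mathcal H$. We first state its guarantee and the supporting lemmas, and then prove them.

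**Theorem 1.** *Let $n\ge r$ and $k\ge C(d+L)L$. For every $b$, and even if the ringleader is informed, with probability at least $9/10$ the output has error at most*

$$\frac Cn\left[\Big(\frac{dL}{k}\Big)^{1/s}+\Big(\frac{(B+L)L}{k}\Big)^{1/r}\right].$$

We analyze isolated teachers first, with a small failure probability $\delta\le1/100$, and handle messages by a union bound. By the *past* we mean the shared random bits together with the identities, batches and labels of the teachers used so far. At least $k\eta/\eta'$ teachers always remain unused. Therefore:

$(*)$ *Given the past, the next teacher is good with probability at least $1-\eta'$, and its batch is a fresh sample, independent of its identity.*

Collusion destroys this property, because past labels can then depend on future batches. If evil labels are omitted from the past, however, $(*)$ holds for every adversary.

In the following lemmas, teachers are isolated and $n,k$ are as in Thm. 1. The first lemma describes the tournaments.

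**Lemma 1.** *There is a constant $\kappa\in(0,1)$ with the following property. Let $\epsilon\le1/n$. Let $G$ and $g^\circ\in G$ be determined before a group is used, where $g^\circ$ has error at most $\kappa\epsilon$. If $k(n\epsilon)^r\ge C\ln(|G|/\delta)$, then with probability at least $1-\delta$, simultaneously for all choices of the evil labels in this group,*

$$\mathrm{loss}(g^\circ)<V(\epsilon),\quad\text{and}\quad\mathrm{loss}(g)\ge V(\epsilon)\text{ for all }g\in G\text{ with }\mathrm{dist}(g,g^\circ)\ge\epsilon.$$

The sum in Eq. (3) has $\binom ns$ terms, all controlled by one teacher. The next lemma shows that this teacher's influence is nevertheless bounded by a constant. This is what gives the right dependence on $n$.

**Lemma 2.** *For every batch, all positive weights and every $h$, we have $U(h):=\sum_{|I|=s}u_I(h)\le K$.*

The last two lemmas show that Step 3 produces a good eliminator, and that a good eliminator yields a good list.

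**Lemma 3.** *Let $f^\circ\in G_0$ be determined before Step 3, with error at most $CdL/(nk)$ and $\mathrm{dist}(f^\circ,g_0)\le1/n$. Let $\delta\ge2^{-d}/100$. With probability at least $1-2\delta$, some eliminator satisfies, for a fresh $\mathbf x\in\mathcal X^s$,*

$$\Pr\big(\Phi(\mathbf x)=f^\circ(\mathbf x)\big)\le\frac{CdL}{kn^s}.$$

**Lemma 4.** *Let $\Phi$ and a classifier $g$ be determined before group 5 is used, with $\Pr(\Phi(\mathbf x)=g(\mathbf x))\le(\epsilon/4)^s$. If $\epsilon<1$ and $\epsilon nk\ge CL\ln(L/\delta)$, then with probability at least $1-\delta$ there are $\psi_1,\dots,\psi_R\in\Psi(\Phi)$ with $\mathrm{dist}(\mathrm{sign}(\sum_t\psi_t),g)\le\epsilon$.*

The idea that excluding one pattern from each tuple determines a function up to short advice comes from complexity theory (Amir et al., 2003). Our approximate version combines the hybrid argument of Yao (1982) with the boosting proof of the hard-core lemma (Impagliazzo, 1995; Barak et al., 2009).

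We now turn to the proofs.

*Proof of Lemma 1.* We have $\pi(u)\le(nu)^r$ for all $u$, and

$$\pi(\epsilon)\ge\tbinom nr\epsilon^r(1-\epsilon)^{n-r}\ge(n\epsilon/r)^r/e.$$

Hence $\epsilon_1=\epsilon/(11r)$ satisfies $\pi(\epsilon_1)\le\pi(\epsilon)/4$, and $V:=V(\epsilon)\ge ck(n\epsilon)^r$.

Fix $g\in G$ and let $u=\mathrm{dist}(g,g^\circ)$. The number of votes in the duel between $g$ and $g^\circ$ is $\mathrm{Bin}(m,\pi(u))$. By Chernoff's bound, except with probability $e^{-V/6}$, it is below $V$ if $u<\epsilon_1$, and at least $V$ if $u\ge\epsilon$.

Suppose that $u\ge\epsilon_1$, and condition on which positions in the group cast votes. This is independent of the teachers' identities. The $r$ instances behind a vote are independent draws from the disagreement region. Thus $g^\circ=f$ on all of them with probability at least $1-r\kappa\epsilon/u\ge1-11r^2\kappa$. By $(*)$, given the earlier voters, a vote comes from a good teacher and favors $g^\circ$ with probability at least

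$$(1-\eta')(1-11r^2\kappa)\,\mathrm{maj}_r.$$

For small $\kappa$, this is at least $\frac12+c$. If at least $V$ votes are cast, the Azuma–Hoeffding inequality shows that such votes form a strict majority, except with probability $e^{-cV}$.

Take a union bound over $g$. Then $g^\circ$ strictly wins each of its duels that has at least $V$ votes, and these include all its duels with $u\ge\epsilon$. None of the events used involves an evil label. □

*Proof of Lemma 2.* We may assume that $h$ is awake. Draw an awake $h'$ with probability proportional to its weight, and let $S\subseteq[n]$ be the set of positions where $h'$ and $h$ differ. Then $|S|\le2s+2$. For $F\subseteq[n]$, let $\Pr_F$ denote conditioning on $S\cap F=\emptyset$, an event of positive probability. Call a position $i$ *heavy for $F$* if $\Pr_F(i\in S)>1/(2s)$. Each $F$ has at most $4s(s+1)$ heavy positions.

Given $I$, start from $F=\emptyset$. While $I$ contains a position that is heavy for the current $F$, add one such position to $F$. Over all $I$, at most $(4s(s+1))^a$ final sets of size $a$ can arise. For the final set, a union bound gives $\Pr_F(S\cap I=\emptyset)\ge\frac12$.

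Consider the pattern that agrees with $h$ on $F$ and is opposite to $h$ on $I\setminus F$. Using it to bound the minimum in $u_I(h)$ gives

$$u_I(h)\le\frac{\Pr_F(I\setminus F\subseteq S)}{\Pr_F(S\cap I=\emptyset)}\le2\Pr_F(I\setminus F\subseteq S).$$

For a fixed $F$ of size $a$, the right side sums over $I\supseteq F$ to at most $2(2s+2)^{s-a}$. Summing over the possible $F$ and over $0\le a\le s$ gives $U(h)\le K$. □

*Proof of Lemma 3.* By Lemma 2, $|\theta Z_t|\le\frac12$, so the weights remain positive. They also sum to one, because for every $I$,

$$\sum_hW_t(h)u_I(h)\big(\mathbf 1[h(\mathbf x_I)=\mathbf y_I]-2^{-s}\big)=\Big(\min_\tau W_t(I,\tau)\Big)\sum_\tau\big(\mathbf 1[\tau=\mathbf y_I]-2^{-s}\big)=0.$$

Write $Z_t$ and $U_t$ for the values at $f^\circ$ in round $t$. Let $\bar U_t=\mathbb E[U_t\mid\text{past}]$ and $\nu=n\cdot\mathrm{dist}(f^\circ,f)$.

Condition on the past and on the batch. By $(*)$, each event $\mathbf y_I=f(\mathbf x_I)$ has probability at least $2^{-s}+\Delta$. If $f^\circ=f$ on the batch, the conditional mean of $Z_t$ is therefore at least $\Delta U_t$. The remaining batches have probability at most $\nu$, and on them $Z_t\ge\Delta U_t-2K$. Hence

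$$\mathbb E[Z_t\mid\text{past}]\ge\Delta\bar U_t-2K\nu.$$

Also $Z_t^2\le KU_t$. Using $1/(1+z)\le1-z+2z^2$ for $|z|\le\frac12$, and $2\theta K=\Delta/2$, we obtain

$$\mathbb E\Big[\frac1{1+\theta Z_t}\Bigm|\text{past}\Big]\le\exp\Big(\nu-\frac{\theta\Delta}2\bar U_t\Big).$$

Thus $W_{t+1}(f^\circ)^{-1}\exp\big(\frac{\theta\Delta}2\sum_{i\le t}\bar U_i-t\nu\big)$ is a nonnegative supermartingale with initial value $|G_0|$. Since $W_{m+1}(f^\circ)\le1$, Markov's inequality gives, with probability at least $1-\delta$,

$$\frac{\theta\Delta}2\sum_{t\le m}\bar U_t\le\ln\frac{|G_0|}\delta+m\nu\le CdL.$$

Fix $t$ with $\bar U_t\le CdL/k$. By exchangeability, $u_{[s]}(f^\circ)$ has mean $\bar U_t/\binom ns$ on a fresh batch under the weights $W_t$. Consider the last $n-s$ instances of this batch. Markov's inequality gives two facts:

- With probability at least $\frac12$, they contain at most one disagreement between $f^\circ$ and $g_0$. In that case $f^\circ$ is awake for all values of the first $s$ instances.
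- With probability at least $\frac34$, the conditional mean of $u_{[s]}(f^\circ)$ given these instances is at most $4\bar U_t/\binom ns$.

Both hold for some batch of group 4, except with probability $(3/4)^m\le\delta$. For the corresponding eliminator, $\Phi(\mathbf x)=f^\circ(\mathbf x)$ implies $u_{[s]}(f^\circ)=1$. The claim follows from $\binom ns\ge(n/s)^s$. □

*Proof of Lemma 4.* Put $\omega=4^{-s}$. Call $q$ *smooth* if it is a probability density with respect to the instance distribution and $q\le1/\epsilon$.

Fix a smooth $q$, and draw $x_1,\dots,x_s$ independently from it. Let $a_j$ be the probability that $\Phi_i(\mathbf x)=g(x_i)$ for all $i\le j$. Then $a_0=1$ and $a_s\le4^{-s}$. The first $j\ge1$ with $a_j\le4^{-j}$ satisfies $a_{j-1}-2a_j\ge2\omega$.

Use this $j$ in Eq. (4), with $\mathbf z$ drawn from $q^{\otimes s}$ and $\tau=g(\mathbf z)$. The mean over $\mathbf z$ of $\mathbb E[qg\psi]$ is $(a_{j-1}-a_j)-a_j\ge2\omega$. Since $\mathbb E[qg\psi]\le1$, we have $\mathbb E[qg\psi]\ge\omega$ with probability at least $\omega$ over $\mathbf z$.

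For the analysis, split the instances of group 5 into $R$ blocks of size $\lfloor nm/R\rfloor$. In a fresh block, keep each instance $x$ with probability $\epsilon q(x)$. Each instance is then kept with probability $\epsilon$, and the kept instances are i.i.d. from $q$. By Chernoff's bound, they supply at least $\omega^{-1}\ln(2R/\delta)$ disjoint $s$-tuples, except with probability $\delta/(2R)$. So, except with probability $\delta/R$, the block supplies some $\psi\in\Psi(\Phi)$ with $\mathbb E[qg\psi]\ge\omega$.

Start from $q_1=1$. Use block $t$ to find such a function $\psi_t$ for $q_t$, and set

$$q_{t+1}=\min\{1/\epsilon,\ c_tq_te^{-\omega g\psi_t}\},$$

with $c_t>0$ chosen so that $q_{t+1}$ is a density. All $R$ rounds succeed with probability at least $1-\delta$.

Let $\xi_t=\ln(q_{t+1}/q_t)+\omega g\psi_t$. Then $\xi_t\le\ln c_t$, with equality wherever $q_{t+1}<1/\epsilon$. Hence $(q-q_{t+1})(\xi_t-\ln c_t)\ge0$ pointwise for every smooth $q$. Together with Jensen's inequality and Hoeffding's lemma, this gives

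$$\mathbb E[q\xi_t]\ge\mathbb E[q_{t+1}\xi_t]\ge-\ln\mathbb E[q_te^{-\omega g\psi_t}]\ge\omega^2/2.$$

Summing over $t$, we get

$$\ln(1/\epsilon)+\omega\,\mathbb E\Big[qg\sum_t\psi_t\Big]\ge R\omega^2/2>L\ge\ln(1/\epsilon).$$

If the set $\{g\sum_t\psi_t\le0\}$ had probability at least $\epsilon$, its normalized indicator would be a smooth density violating this inequality. □

*Proof of Thm. 1.* Let $\delta=2^{-B}/100$, and let $f^\circ\in G_0$ agree with $f$ on group 1. With probability at least $1-\delta$, every member of $\mathcal H$ that agrees with $f$ on $N\ge d$ i.i.d. instances has error $O((d\ln N+\ln(1/\delta))/N)$ (Blumer et al., 1989). On this event, $f^\circ$ has error at most $CdL/(nk)$.

For large $C_0$, this is at most $\kappa\epsilon_0$, and the assumption on $k$ gives $\epsilon_0\le1/n$. By Lemma 1, except with a further probability $\delta$, we have $f^\circ\in G_1$ and all of $G_1$ lies within distance $\epsilon_0$ of $f^\circ$. Neither event depends on evil labels, so this holds against every adversary. The output belongs to $G_1$, which proves the theorem when $b\ge d$.

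Now let $b<d$. Fix a string in $\{0,1\}^b$, and consider the run in which this string is always broadcast. In this run the teachers are isolated. For a large constant $C_1$, put

$$\epsilon=\frac{C_1}n\left[\Big(\frac{dL}k\Big)^{1/s}+\Big(\frac{(b+L)L}k\Big)^{1/r}\right].$$

The assumption on $k$ gives $\epsilon\le1/n$ and $\epsilon nk\ge C_1(d+b+L)L$.

Lemma 3 provides an eliminator that returns $f^\circ(\mathbf x)$ with probability at most $(\kappa\epsilon/8)^s$. Lemma 4, with accuracy $\kappa\epsilon/2$, then provides $g^\circ\in G_2$ within $\kappa\epsilon/2$ of $f^\circ$. The error of $g^\circ$ is at most $\kappa\epsilon$. Since $\ln(|G_2|/\delta)\le C(L^2+b)$, Lemma 1 applies to $G_2$ and shows that $\hat g$ has error at most $2\epsilon$.

By Chernoff's bound and a union bound over $G_0$, with probability at least $1-\delta$ all empirical distances from $\hat g$ to $G_0$ on group 7 are correct up to a factor of 2 and an additive $CdL/(nk)$. As $f^\circ\in G_1$, the output is within $4\,\mathrm{dist}(f^\circ,\hat g)+CdL/(nk)$ of $\hat g$. Its error is therefore at most $C\epsilon$, except with total probability $7\delta$.

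Finally, couple the $2^b$ runs by using the same instances, good labels and random bits. However the ringleader chooses its message, the actual run coincides with one of them. It fails with probability at most $2^b\cdot7\delta<1/10$. □

## 5. A Matching Lower Bound

The final union bound charges for every bit of the message, which may seem wasteful. We now show that a ringleader can collect this charge, up to logarithmic factors, without being informed.

**Theorem 2.** *Let $k\ge Cd$ and $\ell=\min\{n,\ln k\}$. If $n\ge r$, then for every learner, proper or not, there are a distribution and an adversary with an uninformed $b$-bit ringleader such that, with probability at least $1/4$, the error is at least*

$$\frac cn\left[\Big(\frac dk\Big)^{1/s}+\Big(\frac{1+B/\ell}k\Big)^{1/r}\right].$$

*If $n<r$, isolated teachers can force error at least $1/2$ with probability at least $1/4$.*

The two theorems match up to logarithmic factors. For $n\ge r$ and small $n\epsilon$, the number of teachers needed to reach error $\epsilon$ is, up to such factors,

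$$\frac d{(n\epsilon)^s}+\frac1{(n\epsilon)^r}\quad\text{under isolation,}\qquad\qquad\frac d{(n\epsilon)^r}\quad\text{under unrestricted collusion.}$$

The second expression applies whether or not the good teachers' data is secret.

For example, suppose that a quarter of the teachers are evil and $p=0.6$. Then $s=2$ and $r=5$. With $n=5$ and $d\approx\epsilon^{-3}$, collusion raises the number of teachers from about $\epsilon^{-5}$ to about $\epsilon^{-8}$. In general, taking $n=r$ and $d\approx\epsilon^{s-r}$ raises it to the power $2-s/r$. If $\eta$ is fixed and $p=\frac12+\gamma$ with $\gamma\to0$, then $s=\Theta(1/\gamma)$, while $r=\Theta(1/\gamma^2)$ by the central limit theorem. The power then tends to 2. It cannot exceed 2, since the second expression is at most the square of the first.

The attack works as follows. Deciding whether $f$ should be flipped on a small set $A$ requires batches with at least $r$ instances in $A$. If $A$ is fixed in advance, evil teachers hold only their usual share of these rare batches. The ringleader instead chooses $A$ *after* reading the evil batches, so that they hold much more than their share. In effect, it gains some control over the instances without changing any of them.

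**The hard distributions.** Let $v_0,\dots,v_{d-1}$ be shattered by $\mathcal H$. Spread mass $\mu$ uniformly over $N\le d-1$ *live* points $v_1,\dots,v_N$, and put the remaining mass on $v_0$. The target and all teachers label $v_0$ by $+1$. On the live points, $f$ is uniformly random and good labels are correct with probability exactly $p$. Let $J$ be the number of live instances in a batch, and let $P_f(\mathbf y\mid\mathbf x)$ be the law of a good teacher's labels on them.

Choose $\eta_0\in(0,\eta)$ such that $(1-\eta_0)p^j<2^{-j}$ for $j<s$, and $(1-\eta_0)\,\mathrm{maj}_j<\frac12$ for $j<r$. Make each teacher evil independently with probability $\eta_0$. Then $|T^e|\le\eta k$ with probability at least $0.99$. By averaging, it suffices to force the stated error with probability at least $0.4$ in this random experiment.

For a set $A$ of live points, let $f^A$ be $f$ flipped on $A$, and let $j(\mathbf x)$ count the instances of $\mathbf x$ that lie in $A$. The next lemma concerns a hypothetical experiment in which evil batches have a tilted distribution.

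**Lemma 5.** *Fix $A$ of mass $\epsilon$. Suppose that evil batches are drawn independently with density $w>0$ relative to ordinary batches. Let $\Omega$ be a set of batches on which*

$$\eta_0w(\mathbf x)\ge(1-\eta_0)\big(2\,\mathrm{maj}_{j(\mathbf x)}-1\big),\tag{5}$$

*and suppose that all $k$ batches lie in $\Omega$ with probability at least $0.99$. Then there is an evil labeling rule, depending only on $f$, $A$ and the teacher's own batch, under which every learner has error at least $\epsilon/2$ with probability at least $0.49$.*

*Proof of Lemma 5.* For $\mathbf x\in\Omega$, let $\sigma(\mathbf x)\ge0$ be the slack in Eq. (5). Evil teachers label their live instances according to

$$\frac{(1-\eta_0)\big(\max\{P_f,P_{f^A}\}-P_f\big)+\sigma(\mathbf x)2^{-J}}{\eta_0w(\mathbf x)},$$

which is a probability distribution by Eq. (2). Outside $\Omega$ they act as good teachers. On $\Omega$, a teacher's labeled batch then has density

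$$(1-\eta_0)\max\{P_f,P_{f^A}\}+\sigma(\mathbf x)2^{-J}.$$

This is unchanged when $f$ and $f^A$ are exchanged. Teachers are independent given the target, so the two laws of the data agree on an event of probability at least $0.99$. The two targets are equally likely, and every classifier is at distance at least $\epsilon/2$ from one of them. □

*Proof of Thm. 2.* We prove three lower bounds, whose maximum gives the theorem. We will use the inequality $j\,\mathbf 1[j\ge i]\le i\binom ji$ for integers $j\ge0$ and $i\ge1$.

*The term $(d/k)^{1/s}$.* Take $N=d-1$ and $n\mu=(N/(100k))^{1/s}$. When $J<s$, evil teachers use the label distribution $(2^{-J}-(1-\eta_0)P_f)/\eta_0$, which is valid by the choice of $\eta_0$. The live labels in these batches are then uniform, whatever $f$ is. When $J\ge s$, evil teachers act as good ones.

The expected number of live instances in batches with $J\ge s$ is at most $ks\binom ns\mu^s\le N/100$. With probability at least $0.98$, at least half of the live points appear in no such batch. Given the data, the values of $f$ on those points are independent fair signs. The learner gets at least half of them wrong with probability at least $\frac12$. Its error is therefore at least $\mu/4$ with probability at least $0.49$.

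*The term $k^{-1/r}$.* Take $N=1$, $A=\{v_1\}$, $w=1$ and $\Omega=\{j<r\}$. Eq. (5) holds by the choice of $\eta_0$. If $n\mu=(100k)^{-1/r}$, some batch lies outside $\Omega$ with probability at most $k(n\mu)^r=0.01$, and Lemma 5 applies. If $n<r$, every batch lies in $\Omega$ and we may take $\mu=1$. This proves the last sentence of the theorem.

*The term $(B/(\ell k))^{1/r}$.* If $r=1$, then $s=1$ and the first bound suffices. So let $r\ge3$, and choose $\zeta\in(0,1)$ with $\eta_0(1-\zeta)\ge(1-\eta_0)(2p-1)$. Set

$$c_0=\frac{\zeta\eta_0}2,\qquad J_0=\min\{n,\lceil\ln(100k)\rceil\},\qquad Q=\Big\lceil\frac{J_0}{c_0}\Big\rceil,\qquad M=\Big\lfloor\frac{\min\{b,d-1\}}Q\Big\rfloor.$$

If $M=0$, then $B\le C\ell$ and the second bound suffices. Otherwise $M\ge cB/\ell$.

Take $N=MQ$ live points, divided into $M$ blocks of size $Q$. Let $A$ contain one independent uniform point from each block. Such a set can be described with $N\le b$ bits. Put

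$$a=\frac1Q,\qquad\lambda=\Big(\frac{\eta_0^2M}{600k}\Big)^{1/r},\qquad\mu=\frac{\lambda Q}n,$$

so that $A$ has mass $\epsilon=\lambda/n$. Since $k\ge Cd$, we have $\lambda\le c_0/15$, and hence $\mu\le2\lambda/c_0\le1$. Let $\Omega=\{J\le J_0\}$. Either $J_0=n$ and every batch lies in $\Omega$, or

$$\Pr(J>J_0)\le(en\mu/J_0)^{J_0}\le(2e\lambda/c_0)^{J_0}\le e^{-J_0}\le\frac1{100k}.\tag{6}$$

We now define a tilt $w_A=1+\varphi_A$. Set $\varphi_A=0$ unless $r\le J\le J_0$. Given $J$ in this range, $j$ has law $\mathrm{Bin}(J,a)$. With probabilities taken under this law, let $m_J=\mathbb E[j\mathbf 1[j\ge r]]$ and

$$\varphi_A=\frac{\mathbf 1[j\ge r]}{\eta_0}-\alpha\mathbf 1[j=1]+\beta\mathbf 1[j=0],\qquad\alpha=\frac{m_J}{\eta_0\Pr(j=1)},\qquad\beta=\frac{m_J-\Pr(j\ge r)}{\eta_0\Pr(j=0)}.$$

The first term gives evil teachers extra batches with many instances in $A$. The other two terms ensure that

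$$\mathbb E[\varphi_A\mid J]=\mathbb E[j\varphi_A\mid J]=0.\tag{7}$$

Since $Ja\le c_0\le\frac12$, we have $\Pr(j=0)\ge\frac12$ and $\Pr(j=1)\ge Ja/2$. Also $m_J\le r\binom Jra^r\le(Ja)^r$. It follows that $0\le\alpha,\beta\le2c_0/\eta_0=\zeta$. Thus $w_A$ is a positive density, and it preserves the law of $J$.

Moreover, $w_A$ satisfies Eq. (5) on $\Omega$. For $j=0$, the right side is zero. For $j=1$, we have $w_A\ge1-\zeta$. For $2\le j<r$, we have $w_A=1$. For $j\ge r$, we have $\eta_0w_A\ge1$.

In the *planted experiment*, draw $f$, $T^e$ and $A$ independently, draw evil batches with density $w_A$, and label them as in Lemma 5. By that lemma and Eq. (6), the learner has error at least $\epsilon/2$ with probability at least $0.49$.

In the *real experiment*, all batches are ordinary. The ringleader samples $A$ from its conditional law in the planted experiment given $T^e$ and the unlabeled evil batches, and broadcasts it. The evil teachers then use the same labeling rule. Given $T^e$ and the unlabeled evil batches, the two experiments are identical. It remains to compare the laws of those batches, which we do by a second moment calculation.

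All expectations over batches below use the ordinary distribution. Since $\alpha,\beta\le1$, we have $\mathbb E[\varphi_A^2\mid J]\le3m_J/\eta_0^2$ for $r\le J\le J_0$. Using $\mathbb E\binom Jr=\binom nr\mu^r$, we get

$$\mathbb E\varphi_A^2\le\frac{3r}{\eta_0^2}\binom nr(\mu a)^r\le\frac{3\lambda^r}{\eta_0^2}=\frac M{200k}.\tag{8}$$

Fix two sets $A,A'$, and condition on the live positions of a batch. The pairs $(\mathbf 1[x_i\in A],\mathbf 1[x_i\in A'])$ at these positions are independent. Each is a pair of Bernoulli$(a)$ variables with correlation

$$\rho=\frac{|A\cap A'|/M-a}{1-a}.$$

Expand $\varphi_A$ in the orthonormal products $\prod_{i\in S}(\mathbf 1[x_i\in A]-a)/\sqrt{a(1-a)}$. The coefficients $\hat\varphi(S)$ do not depend on $A$. By Eq. (7) and symmetry among positions, they vanish when $|S|\le1$. The conditional mean of $\varphi_A\varphi_{A'}$ is therefore

$$\sum_{|S|\ge2}\hat\varphi(S)^2\rho^{|S|}\le\rho^2\,\mathbb E[\varphi_A^2\mid J].$$

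With Eq. (8), this gives $0\le\mathbb E[w_Aw_{A'}]\le1+M\rho^2/(200k)$.

For independent random $A$ and $A'$, the variable $\rho$ is an average of $M$ independent centered variables in $[-1,1]$. Hence $\mathbb Ee^{t\rho}\le e^{t^2/(2M)}$. Averaging this over $t\sim\mathcal N(0,2u)$ yields $\mathbb Ee^{u\rho^2}\le(1-2u/M)^{-1/2}$ for $0\le u<M/2$. For each $T^e$, the chi-square divergence of the planted law of the evil batches from the real law thus satisfies

$$1+\chi^2=\mathbb E_{A,A'}\big(\mathbb E[w_Aw_{A'}]\big)^{|T^e|}\le\mathbb E_{A,A'}\,e^{M\rho^2/200}\le0.99^{-1/2}<1.01.$$

The two experiments are therefore within total variation distance $\frac12\sqrt{0.01}=0.05$. In the real experiment, with probability at least $0.44$, the error is at least

$$\frac\epsilon2=\frac\lambda{2n}\ge\frac cn\Big(\frac B{\ell k}\Big)^{1/r}.\qquad\square$$
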